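# A Short Proof of the Global Minimum Test for Rank Reduction of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grubišić and Pietersz gave an eigenvalue test which certifies that a stationary point of the nearest low-rank correlation matrix problem is a global minimum. We prove their theorem with one expansion of squares and one termwise inequality for a triangular matrix. The proof needs no joint eigenvalue decomposition, no dual function, and neither the Eckart–Young theorem nor a trace inequality. It also shows that the stationarity hypothesis can be dropped.

## 1. Introduction

Rank reduction of a correlation matrix is a standard step in the calibration of multi-factor interest rate models. Write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, $\langle A,B\rangle=\operatorname{tr}AB^T$ for the Frobenius inner product and $\|\cdot\|$ for its norm. The map $\operatorname{diag}$ sets the off-diagonal entries of a matrix to zero. For $1\le d\le n$, put

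$$C_{n,d}=\{X\in\mathbb S_n:\ \operatorname{diag}(X)=I_n,\ \operatorname{rank}(X)\le d,\ X\succeq0\}.$$

Given $C\in\mathbb S_n$, the problem reads

$$\begin{array}{rl}\textbf{Find}& X\in\mathbb S_n\\ \textbf{to minimize}&\tfrac12\|C-X\|^2\\ \textbf{subject to}& X\in C_{n,d}.\end{array}\tag{1.1}$$

When $C$ has unit diagonal, this is, up to a constant factor, the equal-weights problem of Grubišić & Pietersz (2007).

Problem (1.1) is non-convex for $d<n$, so a solver may stop at a point that is not a global minimum. Theorem 6.3 of Grubišić & Pietersz (2007) gives a sufficient condition for global optimality. At a stationary point $X$, form

$$\lambda=\operatorname{diag}\big((X-C)X\big),\qquad C(\lambda)=C+\lambda. \tag{1.2}$$

If the $d$ eigenvalues of $C(\lambda)$ of largest absolute value are eigenvalues of $X$, then $X$ solves (1.1).

As an illustration, take $d=2$ and

$$C=\begin{pmatrix}1&-\frac14&-\frac14\\-\frac14&1&-\frac14\\-\frac14&-\frac14&1\end{pmatrix},\qquad X=\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&-\frac12\\-\frac12&-\frac12&1\end{pmatrix}.$$

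Here $(X-C)X=\frac14X$, so $\lambda=\frac14I_3$. The eigenvalues of $C(\lambda)$ are $\frac32,\frac32,\frac34$, and those of $X$ are $\frac32,\frac32,0$. Hence $X$ is a global minimizer.

Our contribution is a shorter proof of this test. It uses only the spectral theorem and the Gram–Schmidt process.

Section 2 reviews earlier proofs. Section 3 contains the theorem and its complete proof. Section 4 records some consequences, on which that proof does not depend, and Section 5 concludes.

## 2. Literature review

We discuss four lines of work, starting with the most recent.

First, Hu (2026) bounds the optimality gap at an arbitrary feasible point of a rank-constrained problem with a log-determinant objective. That bound is evaluated with the trace rearrangement inequality.

Second, Gao & Sun (2010) and Li & Qi (2011) study global optimality for Problem (1.1) through its Lagrangian dual. The form of the test with algebraically largest eigenvalues, and the use of a dual value as a lower bound, belong to this line of work. We claim neither as new.

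Third, the closest work is the original proof of Grubišić & Pietersz (2007, Section 6.4 and Appendices F and G). It has three stages.

1. Stationarity is used to show that $X$ commutes with $C(\lambda)$. A joint eigenvalue decomposition then identifies $X$ as a spectral truncation of $C(\lambda)$.
2. Following Zhang & Wu (2003) and Wu (2003), a dual function is introduced and weak duality is applied.
3. The dual function is evaluated by the theorem of Eckart & Young (1936) on best low-rank approximation.

Fourth, the Eckart–Young theorem needs a proof of its own. The usual ones go through the maximum principle of Fan (1949) or von Neumann's trace inequality (see Mirsky 1975). They bound a weighted sum of eigenvalues by a rearrangement or convexity argument.

In the proof below, stage 1 disappears: the eigenvectors of $X$ are never compared with those of $C(\lambda)$. Stage 2 shrinks to identity (3.2), which is the Lagrange multiplier idea of Zhang and Wu, used with the multiplier (1.2) of Grubišić and Pietersz. Stage 3, together with the theorem behind it, is replaced by the chain (3.3), in which eigenvalues are compared term by term.

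The ingredients of (3.3) are classical. Passing from $LL^T$ to $L^TL$ is a step of the Cholesky LR algorithm of Rutishauser (1958), and bases adapted to a chain of subspaces are familiar from Wielandt (1955). Grubišić and Pietersz also use triangular factors, in the standard basis, to parameterize $C_{n,d}$. We have not seen the present argument in the literature.

### 2.1. Weighted norms

Grubišić and Pietersz restrict their test to equal weights, and note that it extends to weighted Frobenius norms. We treat that extension in Section 4.3. Arbitrary entrywise weights lie outside the scope of their theorem and of ours.

## 3. Solution methodology with a triangular factor

### 3.1. Basic idea

Write a competing matrix as $LL^T$ in an eigenbasis of $C(\lambda)$, with the eigenvalues in decreasing order. In the inner product with $C(\lambda)$, each $L_{ij}^2$ is weighted by the eigenvalue of its *row*. If $L$ is lower triangular, the eigenvalue of its *column* is at least as large. Since $L$ has only $d$ columns, only the $d$ largest eigenvalues then remain.

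### 3.2. The global minimum test

Eigenvalues are counted with multiplicity throughout.

**Theorem 3.1.** *Let $C\in\mathbb S_n$ and $X\in C_{n,d}$. Define $\lambda$ and $C(\lambda)$ by (1.2), and let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $C(\lambda)$. Then, for every $Z\in C_{n,d}$,*

$$\|C-Z\|^2-\|C-X\|^2\ \ge\ \|X\|^2-(\alpha_1^2+\dots+\alpha_d^2).\tag{3.1}$$

*In particular, if $X$ has the $d$ largest eigenvalues of $C(\lambda)$, either algebraically or in absolute value, then $X$ is a global minimizer of Problem (1.1).*

*Proof.* Since $Z$ has unit diagonal, $\langle\lambda,Z\rangle=\operatorname{tr}\lambda=\|X\|^2-\langle C,X\rangle$. Expanding the squares therefore gives

$$\|C-Z\|^2-\|C-X\|^2=\|X\|^2+\|Z\|^2-2\langle C(\lambda),Z\rangle.\tag{3.2}$$

Choose an orthogonal $Q$ such that $Q^TC(\lambda)Q$ is diagonal with entries $\alpha_1,\dots,\alpha_n$. Let $D$ be its leading $d\times d$ block. The matrix $Q^TZQ$ is positive semidefinite of rank at most $d$, so it is the Gram matrix of $n$ vectors in $\mathbb R^d$. Express these vectors in their Gram–Schmidt basis, skipping dependent vectors and completing the basis if necessary. This gives $Q^TZQ=LL^T$ with $L\in\mathbb R^{n\times d}$ and $L_{ij}=0$ for $i<j$. Hence

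$$2\langle C(\lambda),Z\rangle=2\sum_{i\ge j}\alpha_iL_{ij}^2\ \le\ 2\sum_{i\ge j}\alpha_jL_{ij}^2=2\langle D,L^TL\rangle\ \le\ \|D\|^2+\|L^TL\|^2.\tag{3.3}$$

As $\|L^TL\|=\|LL^T\|=\|Z\|$, substituting (3.3) into (3.2) yields (3.1).

Finally, $\|X\|^2$ is the sum of the squared eigenvalues of $X$. Under either hypothesis this sum is at least $\alpha_1^2+\dots+\alpha_d^2$, so the right side of (3.1) is nonnegative. $\square$

### 3.3. Connection with the original statement

Grubišić and Pietersz write $X=YY^T$, where $Y\in\mathbb R^{n\times d}$ has unit rows, and work with $F(Y)=\frac12\|C-YY^T\|^2$. Its differential is $F_Y=2(X-C)Y$, so their multiplier $\frac12\operatorname{diag}(F_YY^T)$ is the matrix $\lambda$ of (1.2). Their gradient is

$$\operatorname{grad}F(Y)=F_Y-\operatorname{diag}(F_YY^T)Y=2\big(X-C(\lambda)\big)Y.\tag{3.4}$$

Their Theorem 6.3 is thus the absolute-value case of Theorem 3.1, under the additional hypothesis $\operatorname{grad}F(Y)=0$. Repeated eigenvalues and the case $\operatorname{rank}(X)<d$ need no separate treatment.

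## 4. Consequences

### 4.1. The theorem of Zhang and Wu

Let $\lambda^*$ be any diagonal matrix. Obtain $X$ from an eigenvalue decomposition of $C+\lambda^*$ by keeping only the $d$ eigenvalues of largest absolute value. Zhang & Wu (2003) showed that if $X\in C_{n,d}$, then $X$ solves (1.1).

This result is an input to the original proof, but here it is a corollary. Indeed, $(C+\lambda^*-X)X=0$, so $\lambda^*X=(X-C)X$. Taking diagonals gives $\lambda^*=\lambda$, and Theorem 3.1 applies.

### 4.2. Stationarity and uniqueness

The cases of equality in (3.3) explain why stationarity did not have to be assumed. The following proposition is proved in Appendix A.

**Proposition 4.1.** *In the setting of Theorem 3.1, suppose that $\alpha_1^2+\dots+\alpha_d^2\le\|X\|^2$.*

*(i) If $X=YY^T$ with $Y\in\mathbb R^{n\times d}$, then $\operatorname{grad}F(Y)=0$.*

*(ii) If $d<n$ and $\alpha_d>\alpha_{d+1}$, then $X$ is the only global minimizer of (1.1).*

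### 4.3. The weighted Frobenius norm

Let $\Omega$ be positive definite, and put $S=\Omega^{1/2}$. For $A\in\mathbb S_n$, define $\|A\|_\Omega=\|SAS\|$, so that $\|A\|_\Omega^2=\operatorname{tr}(A\Omega A\Omega)$. The next proposition is proved in Appendix B.

**Proposition 4.2.** *Let $C\in\mathbb S_n$, $X\in C_{n,d}$ and $\lambda=\operatorname{diag}\big(\Omega(X-C)\Omega X\big)$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $SCS+S^{-1}\lambda S^{-1}$. Then, for every $Z\in C_{n,d}$,*

$$\|C-Z\|_\Omega^2-\|C-X\|_\Omega^2\ \ge\ \|SXS\|^2-(\alpha_1^2+\dots+\alpha_d^2).$$

*In particular, if $SXS$ has the $d$ largest of these eigenvalues, algebraically or in absolute value, then $X$ minimizes $\|C-\cdot\|_\Omega$ over $C_{n,d}$.*

## 5. Conclusions

The global minimum test of Grubišić and Pietersz follows from the two relations (3.2) and (3.3). The argument applies at every feasible point. Where the test fails, (3.1) still bounds how much any other feasible point can improve the fit.

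## Appendix A. Proof of Proposition 4.1

Keeping the slack in both inequalities of (3.3) turns (3.1) into the identity

$$\|C-Z\|^2-\|C-X\|^2=\big(\|X\|^2-\|D\|^2\big)+\|L^TL-D\|^2+2\sum_{i>j}(\alpha_j-\alpha_i)L_{ij}^2 .$$

By assumption, every term on the right is nonnegative, so $X$ is a global minimizer. If $Z$ is any global minimizer, every term vanishes. Writing $A=Q^TC(\lambda)Q$, this gives

$$L^TL=D,\qquad AL=LD.$$

*Proof of (i).* We have $ALL^T=LDL^T=(LL^T)^2$, that is, $(C(\lambda)-Z)Z=0$. Take $Z=X$. Since $X$ and $Y$ have the same column space, $(C(\lambda)-X)Y=0$, and (3.4) vanishes. $\square$

*Proof of (ii).* For $j\le d<i$ we have $\alpha_j>\alpha_i$, so $L_{ij}=0$. The top $d\times d$ block $L_1$ of $L$ therefore satisfies $L_1^TL_1=D$ and $DL_1=L_1D$. It follows that $\|L_1L_1^T\|=\|D\|$ and $\langle D,L_1L_1^T\rangle=\|D\|^2$, whence $\|L_1L_1^T-D\|^2=0$. Thus every global minimizer equals

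$$Q\begin{pmatrix}D&0\\0&0\end{pmatrix}Q^T.\qquad\square$$

## Appendix B. Proof of Proposition 4.2

Put $\hat C=SCS$, $\hat X=SXS$, $\hat Z=SZS$ and $\hat\lambda=S^{-1}\lambda S^{-1}$. Then

$$\langle\hat\lambda,\hat Z\rangle=\langle\lambda,Z\rangle=\operatorname{tr}\lambda=\|\hat X\|^2-\langle\hat C,\hat X\rangle,$$

and $\hat Z$ is positive semidefinite of rank at most $d$. These are the only facts used to derive (3.2) and (3.3). The proof of Theorem 3.1 therefore applies unchanged to $\hat C,\hat X,\hat Z$ and $\hat\lambda$. $\square$
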